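# On the Approximability of Distributionally Robust Minimum Norm Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study combinatorial optimization problems whose objective is the worst-case expected value of a monotone symmetric norm of the selected costs. The $n$ costs are nonnegative, have given marginal distributions with finite support, and may be arbitrarily dependent. Dhara and Natarajan solved this problem for the $k$-sum norms. Our main result covers every monotone symmetric norm: over the bases of a matroid, a $(1+\varepsilon)$-approximate solution can be found in time $n^{O_\varepsilon(\log\log n)}$ times a polynomial in the input size. Under the Gap Exponential Time Hypothesis, the order $\log\log n$ of the exponent is optimal for all sufficiently small $\varepsilon$, already for spanning trees. We also give slower quasi-polynomial schemes for paths and, with randomization, for perfect matchings. Assuming independence cannot replace these algorithms, since we show that the largest price of correlations of a monotone symmetric norm is $(1+o(1))\ln n/\ln\ln n$.

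## 1 Introduction

Let $\mathcal X\subseteq\{0,1\}^n$ be the feasible set of a combinatorial optimization problem. For costs $\mathbf c\in\mathbb R^n_+$, write $\mathbf c\circ\mathbf x=(c_1x_1,\dots,c_nx_n)$. A norm $f$ on $\mathbb R^n$ is *monotone and symmetric* if it is unchanged by permuting coordinates or changing their signs. Examples are the $\ell_p$ norms, the Orlicz norms, and the $k$-sum norm $s_k(\mathbf c)$, which adds the $k$ largest costs. The class is closed under sums and maxima, so one norm can express several efficiency and fairness requirements together.

Suppose that the cost $\tilde c_i\ge0$ is random, with a known marginal distribution $P_i$ of finite support. Let $\mathbb P$ be the Fréchet class of all joint distributions with these marginals. The distributionally robust minimum norm problem is

$$\min_{\mathbf x\in\mathcal X}Z_f(\mathbf x),\qquad Z_f(\mathbf x)=\max_{P\in\mathbb P}\mathbb E_P\,f(\tilde{\mathbf c}\circ\mathbf x).\tag{1.1}$$

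For $f=s_k$, Dhara and Natarajan [7] showed that

$$Z_{s_k}(\mathbf x)=\min_{\lambda\ge0}\Big(k\lambda+\sum_i x_i\,\mathbb E[\tilde c_i-\lambda]^+\Big).\tag{1.2}$$

Enumerating $\lambda$ reduces (1.1) to deterministic minimum sum problems. This removes the factor of up to $e/(e-1)$ that is lost by treating the costs as independent.

Every monotone symmetric norm is a maximum of nonnegative combinations of $k$-sums. It is therefore natural to ask how much of this tractability extends to the whole class. We prove the following results.

(a) Treating the costs as independent can lose a factor of $(1+o(1))\ln n/\ln\ln n$, and never loses more (Theorem 1).

(b) Over the bases of a matroid, (1.1) has a deterministic approximation scheme with running time $n^{O_\varepsilon(\log\log n)}$, up to a polynomial in the input size. It builds one list of bases that serves all norms (Theorem 2). Slower schemes exist for paths and perfect matchings (Theorem 3).

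(c) Under the Gap Exponential Time Hypothesis (Gap-ETH), some fixed accuracy cannot be reached in time $n^{o(\log\log n)}$, even for spanning trees with two-point marginals (Theorem 4).

Section 2 reviews related work. Section 3 describes the worst-case distribution and proves (a). Sections 4 and 5 prove (b) and (c), and Section 6 concludes.

## 2 Literature Review

For deterministic costs, Punnen and Aneja [19] reduced $k$-sum optimization to minimum sum optimization. Chakrabarty and Swamy [4] developed approximation algorithms for general monotone symmetric norms. Chen, Li, Rabani and Zhang [5] studied further feasible sets, and obtained a constant factor for paths in time $n^{O(\log\log n)}$. On a matroid the deterministic problem is easy, because the greedy base is optimal for every such norm. For independent random costs, Ibrahimpur and Swamy [11] gave a constant factor approximation for spanning trees.

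Worst-case expectations under given marginals go back to Lai and Robbins [12] and Meilijson and Nadas [14]. Their computation for a fixed decision is studied in [2, 3, 6]. Formula (1.2) goes further, since it allows optimization over the decision.

A general method for the outer minimization is due to Agrawal, Ding, Saberi and Ye [1]. They solve the problem for independent costs and bound the resulting loss, called the price of correlations. The bound is $e/(e-1)$ for monotone submodular objectives. Symmetric norms need not be submodular, but each is within a factor $O(\log n)$ of a submodular norm, as shown by Patton, Russo and Singla [18]. Together with [11], this gives an $O(\log n)$-approximation to (1.1) for spanning trees. We know of no earlier constant factor guarantee for general symmetric norms in quasi-polynomial time.

Our proofs borrow the shifting technique of Hochbaum and Maass [10], the enumeration of rounded monotone sequences from [4], and rounding methods for problems with several budgets [9, 17]. The main new step shows that $O_\varepsilon(\log n\log\log n)$ linear functions of $\mathbf x$ control $Z_f(\mathbf x)$ for all $f$ at once.

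## 3 Distributionally Robust Minimum Norm Optimization

From now on, "norm" means monotone symmetric norm. In general arguments we scale $f$ so that $f(1,0,\dots,0)=1$. We often use the following fact. If the marginals of a nonnegative random vector $\mathbf c'$ are stochastically dominated by the $P_i$, then $\mathbb Ef(\mathbf c'\circ\mathbf x)\le Z_f(\mathbf x)$. Indeed, each coordinate can be increased until it has the required distribution.

Let $\mathbf w$ range over the nonnegative, nonincreasing vectors in the unit ball of the dual norm, and put $w_{n+1}=0$. Then

$$f(\mathbf c)=\max_{\mathbf w}\sum_k(w_k-w_{k+1})s_k(\mathbf c).$$

Let $\mathcal W$ be the corresponding family of functions $W(t)=\sum_k(w_k-w_{k+1})\min(t,k)$ on $\mathbb R_+$. Each $W$ is concave, nondecreasing and linear between consecutive integers, with $0\le W(t)\le t$.

Suppose that all costs lie in a set of *levels* $0=v_0<v_1<\dots<v_L$. Put $d_j=v_j-v_{j-1}$ and $T_j(\mathbf c)=|\{i:c_i\ge v_j\}|$. Since $s_k(\mathbf c)=\sum_jd_j\min(T_j(\mathbf c),k)$, we have

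$$f(\mathbf c)=\Phi(T(\mathbf c)),\qquad\text{where }\ \Phi(T)=\max_{W\in\mathcal W}\sum_{j=1}^Ld_jW(T_j).\tag{3.1}$$

The function $\Phi$ is defined on all of $\mathbb R_+^L$. It is nondecreasing and subadditive, and

$$\Phi(\lambda T)\le\lambda\Phi(T)\quad(\lambda\ge1),\qquad\Phi(T)\le\sum_jd_jT_j.\tag{3.2}$$

### 3.1 Construction of a Worst-Case Distribution

A *piece* is an interval $I\subseteq\{1,\dots,L\}$ together with a vector $a\in[0,1]^L$ that is nonincreasing on $I$ and zero elsewhere. A *realization* of a family $\mathcal A$ of pieces is a collection of random vectors $y_a\in[0,1]^L$ on a common finite probability space. Each $y_a$ must be nonincreasing on the interval of $a$, vanish elsewhere, and satisfy $\mathbb Ey_a\le a$. Define

$$V(\mathcal A)=\sup\ \mathbb E\,\Phi\Big(\sum_{a\in\mathcal A}y_a\Big),$$

where the supremum is over all realizations. By (3.2), increasing the entries of the pieces by factors of at most $\lambda$ multiplies $V$ by at most $\lambda$. Adding a piece $a$ increases $V$ by at most $\sum_jd_ja_j$.

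Put $p_{ij}=P_i(\tilde c_i\ge v_j)$, and $p_{ij}=0$ for $j>L$. We regard $p_i$ as a piece with interval $\{1,\dots,L\}$.

**Proposition 1.** *For every $\mathbf x\in\{0,1\}^n$, we have $Z_f(\mathbf x)=V(\{p_i:x_i=1\})$.*

*Proof.* Any joint distribution gives the realization $y_{ij}=\mathbb 1[\tilde c_i\ge v_j]$. Hence $Z_f(\mathbf x)\le V$.

Conversely, fix an outcome of a realization. Put $T=\sum_iy_i$, and let $W$ attain $\Phi(T)$. The point $z_{ij}=y_{ij}-y_{i,j+1}$, with $y_{i,L+1}=0$, satisfies

$$z\ge0,\qquad\sum_jz_{ij}\le1,\qquad\lfloor T_j\rfloor\le\sum_i\sum_{l\ge j}z_{il}\le\lceil T_j\rceil.$$

The constraints come from two laminar families, so this polytope is integral [20, Chapter 41]. Draw an integral point with mean $z$. Give element $i$ the cost $v_j$ if entry $(i,j)$ is one, and cost zero if it has no such entry.

The number of costs that are at least $v_j$ has mean $T_j$ and lies between $\lfloor T_j\rfloor$ and $\lceil T_j\rceil$. As $W$ is linear there, the conditional expected norm is at least $\Phi(T)$. After averaging over outcomes, the marginals are dominated by the $P_i$. Hence $\mathbb E\Phi(T)\le Z_f(\mathbf x)$. □

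For $f=s_k$ the function $\Phi$ is concave, so the constant realization $y_i=p_i$ is optimal. This gives the primal form of (1.2). For a general norm, the adversary can gain by aiming at different $k$-sums on different events.

**Example 1.** Let $f=\max(s_1,\frac34s_2)$. Select three elements whose costs are $3$, $2$ and $2$, each with probability $1/2$, and zero otherwise. The worst-case expectations of $s_1$ and $\frac34s_2$ are $5/2$ and $21/8$. However, choosing $(3,0,0)$ or $(0,2,2)$ with equal probability gives $\mathbb Ef=3$.

### 3.2 The Price of Correlations

Let $Z_f^{\rm ind}(\mathbf x)$ be the expected norm when the costs are independent. Let $\rho_n$ be the supremum of $Z_f(\mathbf x)/Z_f^{\rm ind}(\mathbf x)$ over all norms, marginals and solutions in dimension $n$ for which the denominator is positive.

**Theorem 1.** *As $n\to\infty$, we have $\rho_n=(1+o(1))\ln n/\ln\ln n$.*

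*Proof.* (a) *Upper bound.* Put $\mu_j=\sum_ix_ip_{ij}$ and $\varphi(k)=\max_{W\in\mathcal W}W(k)$. Fix an integer $A\ge2$. For a level $j$, let $r\ge0$ be the least integer with $\mu_j\le A^r$. Then

$$W(T_j)\le A\,W(\mu_j)+T_j\,\varphi(A^r)/A^r.$$

Indeed, the second term suffices if $r=0$ or $T_j\ge A^r$. Otherwise $T_j\le A\mu_j$, and the first term suffices. Consequently,

$$Z_f(\mathbf x)\le A\,\Phi(\mu)+\sum_{r=0}^{\lceil\log_An\rceil}\frac{\varphi(A^r)}{A^r}\sum_jd_j\min(\mu_j,A^r).\tag{3.3}$$

For a sum $T_j$ of independent Bernoulli variables and an integer $k\ge1$, the correlation gap bound of Yan [21] implies

$$\mathbb E\min(T_j,k)\ge\Big(1-\frac1{2\sqrt k}\Big)\min(\mu_j,k).$$

In particular, $\Phi(\mu)\le2Z_f^{\rm ind}(\mathbf x)$. Concavity gives $W(t)\ge W(k)\min(t,k)/k$, so term $r$ of the sum in (3.3) is at most $Z_f^{\rm ind}(\mathbf x)/(1-\frac12A^{-r/2})$. Thus

$$\rho_n\le2A+2+\frac{\lceil\log_An\rceil}{1-A^{-1/2}}.$$

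Taking $A=\lceil\ln n/(\ln\ln n)^2\rceil$ proves the upper bound.

(b) *Lower bound.* For a large integer $R$, put $D=\lceil\ln R\rceil$, $k_r=(RD^2)^r$ and $a_r=(RD)^{-r}$. Select $R$ groups of elements. Group $r$ has $k_r$ elements, each costing $a_r$ with probability $1/R$ and zero otherwise. Let

$$f=\max_{1\le r\le R}\frac{s_{k_r}}{k_ra_r}.$$

Making exactly one uniformly chosen group nonzero shows that $Z_f\ge1$.

Under independence, let $X_r$ count the nonzero costs in group $r$, and put $\xi=\max_rRX_r/k_r$. Each $RX_r/k_r$ has mean one, and their variances sum to at most $2/D^2$. Hence $\mathbb E\xi\le1+\sqrt2/D$. Since $k_ra_r=D^r$,

$$s_{k_r}(\tilde{\mathbf c})\le\sum_{q\le r}a_qX_q+k_ra_{r+1}\le\frac{k_ra_r}{R}\Big(\frac{\xi}{1-1/D}+\frac1D\Big).$$

Thus $Z_f^{\rm ind}\le(1+o(1))/R$. The construction uses at most $2(RD^2)^R$ elements. After padding with zero costs, we may take $R=(1-o(1))\ln n/\ln\ln n$. □

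The same factor applies to decisions. A minimizer of $Z_f^{\rm ind}$ is always a $\rho_n$-approximation to (1.1). Conversely, put the elements of part (b) on one path. Add a parallel arc whose deterministic cost has norm slightly above $Z_f^{\rm ind}$. The independent model chooses the long path and loses a factor of $(1-o(1))R$.

## 4 Approximation Schemes

Assume that $m=1/\varepsilon\ge10$ is an integer and that $n\ge16$. Constants in $O(\cdot)$ are absolute, while those in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$. The marginals are listed as rational numbers, and $f$ is given by an oracle returning rational values. Running times omit a factor polynomial in the input size and in the length of the oracle's answers.

### 4.1 Rounding the Costs

Let $M(\mathbf x)$ be the least $M\ge0$ such that $\sum_ix_iP_i(\tilde c_i>M)\le\varepsilon$. It is zero or a support point, so its possible values can be enumerated.

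Given $M>0$, put $\gamma=\varepsilon M/n$ and use the levels $v_j=\gamma((1+\varepsilon)^j-1)$ that do not exceed $M$. Then $L=O_\varepsilon(\log n)$ and

$$d_{j+1}=(1+\varepsilon)d_j,\qquad v_{j+1}=(1+\varepsilon)v_j+\varepsilon\gamma.\tag{4.1}$$

If $\tilde c_i\le M$, let $\bar c_i$ be $\tilde c_i$ rounded down to a level. Otherwise put $\bar c_i=0$. When $M=0$, all $\bar c_i$ are zero. Write $\bar Z(\mathbf x)$ for the worst-case expected norm of the rounded costs, and define

$$H(\mathbf x)=\sum_ix_i\,\mathbb E\big(\tilde c_i\mathbb 1[\tilde c_i>M]\big).$$

For the rest of this section, $p_{ij}$, $\Phi$ and $V$ refer to the rounded costs.

**Lemma 1.** *Every $\mathbf x$ satisfies $Z_f(\mathbf x)\le(1+\varepsilon)\bar Z(\mathbf x)+H(\mathbf x)+\varepsilon^2M$. If $M=M(\mathbf x)$, then also*

$$\bar Z(\mathbf x)+H(\mathbf x)\le(1+\varepsilon)Z_f(\mathbf x)\qquad\text{and}\qquad\varepsilon M\le Z_f(\mathbf x).$$

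*Proof.* The first claim follows from $\tilde c_i\le(1+\varepsilon)\bar c_i+\varepsilon\gamma+\tilde c_i\mathbb 1[\tilde c_i>M]$ and the triangle inequality.

For the second, form the following mixture. With probability $1/(1+\varepsilon)$, use a worst-case distribution of the rounded costs. For each selected $i$ and each $v>M$, with probability $P_i(\tilde c_i=v)/(1+\varepsilon)$, give $i$ the cost $v$ and all other elements cost zero. These probabilities sum to at most one, and the remainder goes to the zero vector. The marginals are dominated by the $P_i$, and the expected norm is $(\bar Z(\mathbf x)+H(\mathbf x))/(1+\varepsilon)$.

Finally, if $M>0$, then $\sum_ix_iP_i(\tilde c_i\ge M)>\varepsilon$. These events can be arranged so that their union has probability at least $\varepsilon$. This gives the last claim. □

### 4.2 Cutting the Marginals into Short Pieces

There are too many possible vectors $p_i$ to classify the elements by them. We therefore cut each vector into pieces of bounded complexity.

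Let $b$ be the least integer with $(1+\varepsilon)^b\ge\varepsilon^{-2}$. Give each positive entry $p_{ij}$ the indices

$$\alpha=\lfloor j/b\rfloor,\qquad\beta=\lfloor\log_{1/\varepsilon}(1/p_{ij})\rfloor.$$

Fix a shift $t\in\{0,\dots,m-1\}$. Erase the entry if $\alpha\equiv t$ or $\beta\equiv t\pmod m$. Group the surviving entries of $p_i$ by the pair $(\lfloor(\alpha-t)/m\rfloor,\lfloor(\beta-t)/m\rfloor)$. Both indices are nondecreasing in $j$, so each group is a piece.

A *window* is a maximal interval of levels with $\alpha\not\equiv t$. The construction has three properties:

1. A piece lies in one window and has at most $mb$ entries. Its last entry is at least $\varepsilon^m$ times its first.
2. If two pieces of one element lie in the same window, each entry of the later piece is at most $\varepsilon$ times each entry of the earlier one.
3. Consecutive windows are separated by $b$ levels.

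Call the first entry $\theta$ of a piece its *scale*. Divide the piece by $\theta$ and round its positive entries up to powers of $1+\varepsilon$. The result, including its interval, is the *shape* $\sigma$ of the piece. Let $\mathcal A_t(\mathbf x)$ be the family of rounded pieces $\theta\sigma$ of the selected elements.

By property 1, only $O_\varepsilon(1)$ shapes can end at a given level. The number $Q$ of possible shapes is therefore $O_\varepsilon(\log n)$.

**Lemma 2.** *For every $\mathbf x$,*

$$(1-2\varepsilon)\bar Z(\mathbf x)\le\max_tV(\mathcal A_t(\mathbf x))\le(1+6\varepsilon)\bar Z(\mathbf x).$$

*Proof.* Rounding the shapes multiplies $V$ by a factor between $1$ and $1+\varepsilon$, so we work with the unrounded pieces. All sums over $i$ run over the selected elements.

(a) *The lower bound.* Take a realization of the vectors $p_i$, with sum $T$. Restricting it to the pieces for shift $t$ gives a realization with sum $T^t\le T$. Each entry is erased for at most two shifts, so the average of $T^t$ over $t$ is at least $(1-2\varepsilon)T$.

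By concavity, $W(T_j^t)\ge(T_j^t/T_j)W(T_j)$ whenever $T_j>0$. Apply this to the function $W$ that attains $\Phi(T)$. The average of $\Phi(T^t)$ is then at least $(1-2\varepsilon)\Phi(T)$. Taking expectations and using Proposition 1 proves the bound.

(b) *An estimate without monotonicity.* Let $V_0$ be the supremum of $\mathbb E\Phi(\sum_iz_i)$ over all random $z_i\in[0,1]^L$ with $\mathbb Ez_i\le p_i$. We claim that

$$V_0\le2\bar Z(\mathbf x)/\varepsilon.\tag{4.2}$$

Write $z=z'+z''$, where $z''_{ij}=(p_{i,j+1}/p_{ij})z_{ij}$. Entries with $p_{ij}=0$ vanish and can be ignored. The vector $y_{ij}=\max_{l\ge j}z'_{il}$ is nonincreasing in $j$, and

$$\mathbb Ey_{ij}\le\sum_{l\ge j}(p_{il}-p_{i,l+1})=p_{ij}.$$

Hence $\mathbb E\Phi(\sum_iz'_i)\le\bar Z(\mathbf x)$. Moving every entry of $z''$ up one level gives vectors admissible for $V_0$, and multiplies $\Phi$ by $1+\varepsilon$ because of (4.1). Thus $V_0\le\bar Z(\mathbf x)+V_0/(1+\varepsilon)$. Since $V_0$ is finite, (4.2) follows.

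(c) *The upper bound.* Take a realization of the pieces for shift $t$. Let $z_i$ be the sum of the random vectors belonging to element $i$. For a window $J$, let $h_{iJ}$ be the value of $p_i$ at the first level of the next window, or zero if there is none. Write $z=z'+z''$, where now $z''_{ij}=(h_{iJ}/p_{ij})z_{ij}$ for $j\in J$.

By property 3, $\mathbb Ez''_{ij}\le p_{i,j+b}$. Moving $z''$ up $b$ levels and using (4.2) gives

$$\mathbb E\Phi\Big(\sum_iz''_i\Big)\le\varepsilon^2V_0\le2\varepsilon\bar Z(\mathbf x).$$

The factor $1-h_{iJ}/p_{ij}$ is nonnegative and nonincreasing in $j$, so $z'_i$ is nonincreasing on each piece. Put $y_{ij}=\max_{l\ge j}z'_{il}$. A piece in window $J$ contributes at most $p_{il}-h_{iJ}$ to $\mathbb Ey_{ij}$, where $l$ is its first level that is at least $j$. Pieces with no such level contribute nothing.

Within a window, each of these bounds is at most $\varepsilon$ times the preceding one, by property 2. The first bounds of the different windows sum to at most $p_{ij}$, since every entry of $p_i$ in a window after $J$ is at most $h_{iJ}$. Hence $\mathbb Ey_{ij}\le p_{ij}/(1-\varepsilon)$, and so $\mathbb E\Phi(\sum_iz'_i)\le\bar Z(\mathbf x)/(1-\varepsilon)$.

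Subadditivity completes the proof, because $(1+\varepsilon)((1-\varepsilon)^{-1}+2\varepsilon)\le1+6\varepsilon$. □

### 4.3 Comparing Solutions by Linear Statistics

For a family of pieces of the form $\theta\sigma$, let $G_\sigma(u)$ be the sum of $\min(\theta,u)$ over its pieces of shape $\sigma$. Let $v(\sigma)\le M$ be the value of the last level of $\sigma$. Then $\sum_jd_j\sigma_j\le v(\sigma)$.

Let $\delta$ be the largest power of $1+\varepsilon$ that is at most $\varepsilon^4/Q$. The next lemma shows that arguments $u<\delta$ can be ignored. Since $1/\delta=O_\varepsilon(\log n)$, only $O_\varepsilon(\log\log n)$ probability scales matter.

**Lemma 3.** *Let $\mathcal A$ and $\mathcal A'$ be two such families, with functions $G_\sigma$ and $G'_\sigma$, and let $\lambda\ge1$. If $G'_\sigma(u)\le\lambda G_\sigma(u)$ for every shape $\sigma$ and all $u\in[\delta,1]$, then*

$$V(\mathcal A')\le(1+Q\delta)\lambda V(\mathcal A)+Q\delta M.$$

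*Proof.* (a) *Merging small scales.* Fix a realization of $\mathcal A'$. For each shape $\sigma$ that has pieces of scale below $\delta$, let $\Lambda_\sigma$ be their total scale and $Y_\sigma$ the sum of their random vectors. Replace them by $\lfloor\Lambda_\sigma/\delta\rfloor$ pieces $\delta\sigma$, each carrying the vector $\delta Y_\sigma/\Lambda_\sigma$. Call the new family $\mathcal A''$. The unused part of $Y_\sigma$ has mean at most $\delta\sigma$, so the expected value of $\Phi$ falls by at most $Q\delta M$ in total.

The new vectors may have entries above one. To correct this, put

$$\kappa=1+\sum_\sigma\delta\|Y_\sigma\|_\infty/\Lambda_\sigma.$$

The largest entry of $Y_\sigma$ is always its first, so $1\le\mathbb E\kappa\le1+Q\delta$. Multiply the probability of each outcome by $\kappa/\mathbb E\kappa$, and divide all vectors by $\kappa$. This does not increase their means, so it gives a realization of $\mathcal A''$. Since $\kappa\Phi(T/\kappa)\ge\Phi(T)$, we obtain

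$$V(\mathcal A')\le(1+Q\delta)V(\mathcal A'')+Q\delta M.$$

The function $G''_\sigma$ of $\mathcal A''$ is at most $G'_\sigma$ on $[\delta,1]$ and is linear on $[0,\delta]$. As $G_\sigma$ is concave, $G''_\sigma\le\lambda G_\sigma$ on all of $[0,1]$.

(b) *Transferring the realization.* This step is a form of the classical transfer principle for majorization. Fix a shape that occurs in $\mathcal A''$, and hence in $\mathcal A$. Let $a$ and $a''$ range over its pieces in the two families. We claim that there are $\pi_{aa''}\ge0$ with

$$\sum_a\pi_{aa''}=1,\qquad\sum_{a''}\pi_{aa''}\le\lambda,\qquad\sum_{a''}\pi_{aa''}\theta_{a''}\le\lambda\theta_a.$$

Otherwise, Farkas' lemma gives $r_a,r'_a\ge0$ such that $\psi(\theta)=\min_a(r_a+r'_a\theta)$ satisfies

$$\sum_{a''}\psi(\theta_{a''})>\lambda\sum_a(r_a+r'_a\theta_a)\ge\lambda\sum_a\psi(\theta_a).$$

The function $\psi$ is nonnegative, nondecreasing and concave. On the finitely many positive scales involved, it is therefore a nonnegative combination of functions $\min(\theta,u)$ with $0<u\le1$. This contradicts $G''_\sigma\le\lambda G_\sigma$.

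Given a realization of $\mathcal A''$, put $y_a=\lambda^{-1}\sum_{a''}\pi_{aa''}y_{a''}$, and put $y_a=0$ for the remaining shapes. This realizes $\mathcal A$ and divides the sum of the vectors by $\lambda$. Hence $V(\mathcal A'')\le\lambda V(\mathcal A)$. □

Let $U$ be the set of powers of $1+\varepsilon$ in $[\delta,1]$. For a triple $q=(t,\sigma,u)$ with $u\in U$, define the *statistic* $G_q(\mathbf x)$ as the value of $G_\sigma(u)$ for $\mathcal A_t(\mathbf x)$. Write $\sigma_q$ and $u_q$ for the components of $q$.

For a given shift, an element has at most one piece of each shape. Thus $G_q$ is linear in $\mathbf x$, with coefficients in $[0,u_q]$. There are $R=O_\varepsilon(\log n\log\log n)$ statistics, and none depends on $f$. The choice of $\delta$ gives

$$\sum_qv(\sigma_q)\,\delta u_q\le mQM\delta\,\frac{1+\varepsilon}{\varepsilon}\le(1+\varepsilon)\varepsilon^2M.\tag{4.3}$$

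**Proposition 2.** *Let $M=M(\mathbf x)>0$. Suppose that $H(\mathbf x')\le(1+3\varepsilon)H(\mathbf x)$, and that*

$$G_q(\mathbf x')\le(1+3\varepsilon)G_q(\mathbf x)+e_q\quad\text{for all }q,$$

*where $e_q\ge0$ and $\sum_qv(\sigma_q)e_q\le4\varepsilon^2M$. Then $Z_f(\mathbf x')\le(1+O(\varepsilon))Z_f(\mathbf x)$ for every norm $f$.*

*Proof.* Fix $t$. For each $q=(t,\sigma,u)$, add to $\mathcal A_t(\mathbf x)$ pieces of shape $\sigma$ whose scales are at most $u$ and sum to $e_q$. This raises $G_\sigma(u)$ by at least $e_q$, and raises $V$ by at most $4\varepsilon^2M$ in total.

Each function $G_\sigma$ is nondecreasing and grows by a factor of at most $1+\varepsilon$ between consecutive points of $U$. Lemma 3 therefore applies to the enlarged family and $\mathcal A_t(\mathbf x')$, with $\lambda=(1+\varepsilon)(1+3\varepsilon)$. Maximizing over $t$ and using Lemma 2, we obtain

$$\bar Z(\mathbf x')\le(1+O(\varepsilon))\bar Z(\mathbf x)+O(\varepsilon^2M).$$

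Now apply the first inequality of Lemma 1 to $\mathbf x'$, and the other two to $\mathbf x$. □

### 4.4 An Approximation Scheme for Matroid Bases

We first show how to compare candidate solutions, using the dual separation approach of [2].

**Lemma 4.** *For a given $\mathbf x$, the value $Z_f(\mathbf x)$ can be computed within a factor $1+O(\varepsilon)$ in time $n^{O_\varepsilon(1)}$.*

*Proof.* By Lemma 1, it suffices to approximate $\bar Z(\mathbf x)$ for $M=M(\mathbf x)$. Let $\mathcal T$ consist of the nonincreasing vectors of length $L$ whose entries are zero or of the form $\lceil(1+\varepsilon)^r\rceil\le n$, with $r\ge0$ an integer. Both the length and the number of possible entries are $O_\varepsilon(\log n)$, so $|\mathcal T|=n^{O_\varepsilon(1)}$. For $T\in\mathcal T$, one oracle call gives $\Phi(T)$.

By (3.2), the function $\hat f(\mathbf c)=\max\{\Phi(T):T\in\mathcal T,\ T\le T(\mathbf c)\}$ lies between $f/(1+\varepsilon)$ and $f$. Its worst-case expectation is the value of a linear program. The dual has a variable $g_i(v_j)$ for each selected element and each level, with constraints

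$$\sum_ig_i(c_i)\ge\Phi(T)\qquad\text{whenever }T\in\mathcal T\text{ and }T(\mathbf c)\ge T.$$

For fixed $T$, minimizing the left side is a minimum cost assignment problem. The ellipsoid method therefore solves the dual in the stated time. □

**Theorem 2.** *Let $\mathcal X$ be the set of bases of a matroid given by an independence oracle, and let the marginals have finite support. For every $\varepsilon>0$, a list of bases with the following property can be computed deterministically in time $n^{O_\varepsilon(\log\log n)}$. For each base $\mathbf x$, the list contains a base $\mathbf x'$ such that*

$$Z_f(\mathbf x')\le(1+\varepsilon)Z_f(\mathbf x)\quad\text{for every monotone symmetric norm }f.$$

*Given a value oracle for $f$, a $(1+\varepsilon)$-approximate solution of (1.1) can be found within the same time bound.*

*Proof.* It suffices to obtain the factor $1+O(\varepsilon)$ and rescale $\varepsilon$. The second claim follows from the first and Lemma 4.

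Put a base of minimum expected total cost on the list. By Lemma 1, it serves every $\mathbf x$ with $M(\mathbf x)=0$. Now fix a base $\mathbf x$ with $M=M(\mathbf x)>0$. The algorithm tries all values of $M$ and all the guesses below, and skips those that give an infeasible linear program. We analyze the correct guesses.

(a) *Guessing the statistics.* Let $\hat G_q$ be $G_q(\mathbf x)+\delta u_q$ rounded up to a power of $1+\varepsilon$. For fixed $(t,\sigma)$, there are $O_\varepsilon(\log n)$ possibilities at $u=1$. In passing to the next smaller point of $U$, the rounded value stays the same or falls by one power. Each pair $(t,\sigma)$ therefore has

$$O_\varepsilon(\log n)\cdot2^{|U|}=(\log n)^{O_\varepsilon(1)}$$

possible sequences. There are $mQ=O_\varepsilon(\log n)$ pairs, so the number of guesses is $n^{O_\varepsilon(\log\log n)}$.

(b) *Guessing a constant number of elements.* Number the statistics $1,\dots,R$ in nonincreasing order of the weight $u_qv(\sigma_q)$. A weight above $2^{-r}M$ requires both $u_q>2^{-r}$ and $v(\sigma_q)>2^{-r}M$. By (4.1), only $O_\varepsilon(r^2)$ statistics have such a weight, for $r\ge1$. Since $\sum_rr^42^{-r}$ converges, there is $q_0=O_\varepsilon(1)$ with

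$$\sum_{q>q_0}2q\,u_qv(\sigma_q)\le\varepsilon^2M.\tag{4.4}$$

Put $h=2q_0/\varepsilon$. If the rank is below $h$, list all bases. Otherwise, for each $q\le q_0$, guess the $h$ elements of $\mathbf x$ with the largest coefficients in $G_q$, and fix them to one. Fix an unguessed element to zero if, for some $q\le q_0$, its coefficient exceeds the smallest of those $h$ coefficients. The base $\mathbf x$ respects these choices. Every free element has coefficient at most $G_q(\mathbf x)/h$ in each of the first $q_0$ statistics.

(c) *Rounding.* Minimize $H(\mathbf z)$ over the base polytope, subject to the fixed coordinates and to $G_q(\mathbf z)\le\hat G_q$ for all $q$. Let $\mathbf z^R$ be an optimal vertex. For $q=R-1,\dots,0$, fix all integral coordinates of $\mathbf z^{q+1}$, keep only the first $q$ statistic constraints, and let $\mathbf z^q$ be an optimal vertex. These programs are solvable in polynomial time, and their optimal values never exceed $H(\mathbf x)$.

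The point $\mathbf z^q$ lies in a face of the base polytope of dimension at most $q$. Such a point has at most $2q$ fractional coordinates [9]. Indeed, the face is itself a base polytope, and each connected component of its matroid with $r\ge2$ elements contributes $r-1$ to the dimension.

Thus $\mathbf x'=\mathbf z^0$ is a base, and it differs from $\mathbf z^q$ in at most $2q$ coordinates, all of them free. It exceeds $\hat G_q$ by at most $\varepsilon G_q(\mathbf x)$ if $q\le q_0$, and by at most $2qu_q$ otherwise. By (4.3) and (4.4), Proposition 2 applies with $e_q=2\delta u_q+2qu_q\mathbb 1[q>q_0]$. We add $\mathbf x'$ to the list. □

### 4.5 Extensions to Other Feasible Sets

Proposition 2 makes no assumption on $\mathcal X$. Other feasible sets can therefore be handled by standard methods of multiobjective optimization [17].

**Theorem 3.** *The conclusions of Theorem 2 hold for paths between two given nodes in time $n^{O_\varepsilon((\log\log n)^2)}$. They hold for perfect matchings, with success probability at least $2/3$, in randomized time $n^{O_\varepsilon(\log n\log\log n)}$.*

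*Proof.* Treat $M=0$ as before, and fix $M=M(\mathbf x)>0$.

(a) *Paths.* We use repeated doubling; see [5] for a related algorithm with deterministic costs. Add $\delta u_q/n$ to each coefficient of $G_q$. Put $D=\lceil\log_2n\rceil$ and $\eta=\varepsilon/(2D+2)$. Label each arc with its vector of coefficients, rounded up to powers of $1+\eta$. Empty walks have label zero.

In each of $D$ rounds, concatenate pairs of stored walks, add their labels and round up again. For each pair of end nodes and each label, keep a walk of least $H$. A coordinate takes $O_\varepsilon(\log^2n)$ values, so there are $(\log n)^{O_\varepsilon(R)}$ labels.

Labels bound the statistics of their walks from above. By induction, after round $r$ every subpath of $\mathbf x$ with at most $2^r$ arcs is represented by a stored walk with the same ends and no larger $H$. Its label is at most $(1+\eta)^{r+1}$ times the modified statistics of the subpath. Removing cycles from the final walk gives a path with $G_q(\mathbf x')\le(1+\varepsilon)(G_q(\mathbf x)+\delta u_q)$. Proposition 2 applies.

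(b) *Perfect matchings.* Guess the $\hat G_q$, and guess $\hat H$ between $H(\mathbf x)$ and $(1+\varepsilon)H(\mathbf x)$. Delete edges that exceed one of these bounds on their own. For each positive bound, round the corresponding coefficients down to multiples of $\varepsilon/n$ times the bound. Encode the rounded sums as the digits of one integer weight of magnitude $(n/\varepsilon)^{O(R)}$.

A perfect matching of prescribed weight, if one exists, can be found in randomized time polynomial in $n$ and the largest weight [15]. Find one for every attainable weight, repeating to make the total error probability small. The matching with the same rounded sums as $\mathbf x$ exceeds each true sum of $\mathbf x$ by at most $\varepsilon$ times its bound. Proposition 2 applies again. □

## 5 Optimality of the Running Time

Gap-ETH [8, 13] asserts that, for some constant $\eta_0>0$, the following task needs time $2^{\Omega(N)}$. Given a 3-CNF formula with $N$ variables and $O(N)$ clauses, decide whether it is satisfiable or every assignment violates an $\eta_0$ fraction of its clauses.

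The linear-size reductions of [16] then give constants $\Delta$ and $\eta>0$ with the following property. No $2^{o(N)}$-time algorithm finds a $(1+\eta)$-approximate vertex cover in every $N$-vertex graph with degrees between $1$ and $\Delta$.

**Theorem 4.** *Assume Gap-ETH. There is $\varepsilon_0>0$ such that no algorithm finds a $(1+\varepsilon_0)$-approximate solution of (1.1) in time $n^{o(\log\log n)}$ times a polynomial in the input size. This holds for spanning trees and for paths, even with two-point marginals and a norm given by an explicit formula.*

*Proof.* Take a graph as above, with $N$ large. Its vertex cover number $\tau$ is at least $N/(\Delta+1)$. We encode the graph in a grid with $\Theta(\log N)$ rows and $O(N/\log N)$ columns. Rows correspond to probabilities, and columns to numbers of elements.

(a) *The grid.* Let $K\ge2$ be a large integer constant, and put $S=\lfloor\frac16\log_KN\rfloor$. Let $\rho$ be the least multiple of $K^{3S}$ that is at least $2N/S$. Place the vertices in $S$ rows of capacity $\rho$, with adjacent vertices in different rows. This can be done greedily, since at most $S/2$ rows are full and at most $\Delta$ contain a neighbor.

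Fill the rows with isolated vertices, giving $N'=S\rho\le3N$ vertices in all. Divide row $s\in\{1,\dots,S\}$ into *blocks* of $m_s=K^{3(S-s)}$ vertices, and put $u_s=m_s/N'$. The numbers $u_s$ sum to one over all blocks.

Assign each edge a column $l$. The edge occupies the two cells of that column in the rows of its endpoints, and each endpoint *owns* the cell in its row. Also give each block one *anchor* cell in its row. A row needs at most $(\Delta+1)\rho$ cells. With $2(\Delta+1)\rho$ columns, a greedy assignment therefore keeps all these cells distinct.

(b) *The instance.* Put $k_l=K^{3l}$. An edge in column $l$ receives $2k_l$ pairs of elements, each pair having one element in each of its two cells. An anchor cell in column $l$ receives $k_l$ elements. A solution takes one element of each pair and all anchor elements. These solutions are the spanning trees, and also the end-to-end paths, of a chain of single and double edges. The number of elements is

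$$n\le2^{O(N/\log N)}.\tag{5.1}$$

An element in cell $z=(l,s)$ costs $a_z=K^{s-2l}$ with probability $u_s$, and zero otherwise. For an occupied cell $z=(l,s)$ and a block $B$ in row $s$, define

$$F_z=\frac{s_{k_l}}{k_la_z},\qquad F_B=F_{\operatorname{anchor}(B)}+\frac1{m_s}\sum_{v\in B}\ \max_{z\text{ owned by }v}F_z,\qquad f=\max_BF_B.$$

An empty maximum is zero. Each $k$-sum here is applied to the whole cost vector, so $f$ is a monotone symmetric norm.

(c) *From solutions to covers.* Given $\mathbf x$, let $C(\mathbf x)$ consist of the vertices that own a cell $(l,s)$ with at least $k_l$ selected elements. This is a vertex cover. Choose a block $B$ with probability $u_s$, where $s$ is its row. Make nonzero exactly the costs in its anchor and in the cells owned by its vertices. The marginals are correct, and $F_B\ge1+|C(\mathbf x)\cap B|/m_s$. Hence

$$Z_f(\mathbf x)\ge1+|C(\mathbf x)|/N'.\tag{5.2}$$

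(d) *From covers to solutions.* Let $C$ be a minimum vertex cover. For each edge, select all elements in the cell of one endpoint in $C$. Fix any joint distribution. Let $E_B$ be the event that block $B$ attains the maximum defining $f$, with ties broken in a fixed order, and let $\pi_B$ be its probability. Write $\mathbf c^z$ for the part of the selected cost vector in cell $z$. Then

$$F_z(\tilde{\mathbf c}\circ\mathbf x)\le F_z(\mathbf c^z)+\sum_{z'\ne z}F_z(\mathbf c^{z'}).$$

Consider first the terms $F_z(\mathbf c^z)$, each of which is at most one. The anchor contributes at most $\min(\pi_B,u_s)$ to $\mathbb E[\mathbb 1_{E_B}F_B]$, and vertices outside $C$ contribute nothing. These terms therefore contribute at most

$$\min(\pi_B,u_s)+\pi_B\frac{|C\cap B|}{m_s}\le\pi_B+u_s\frac{|C\cap B|}{m_s}.$$

The sum over all blocks is at most $1+\tau/N'$.

Now let $z=(l,s)$ belong to $B$, and let $z'=(l+d,s+e)$ be another cell. The number of nonzero costs in $z'$ is at most $2k_{l+d}$ and has mean at most $2k_{l+d}u_{s+e}$. Thus

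$$\begin{aligned}\mathbb E\big[\mathbb 1_{E_B}F_z(\mathbf c^{z'})\big]&\le K^{e-2d}\min\big(\pi_B,\ 2K^{3d}\pi_B,\ 2K^{3d-3e}u_s\big)\\&\le2(\pi_B+u_s)K^{\min(e-2d,\ d+e,\ d-2e)}.\end{aligned}$$

The three exponents sum to zero. If the smallest is $-g$, any two therefore differ by at most $3g$. Their differences include $3d$ and $3e$, so $g\ge\max(|d|,|e|)$.

There are $8r$ pairs $(d,e)$ with $\max(|d|,|e|)=r$, and $\sum_{r\ge1}8rK^{-r}\le32/K$. The other cells thus contribute at most $64(\pi_B+u_s)/K$ for each $z$. The coefficients of the functions $F_z$ occurring in $F_B$ sum to at most $\Delta+1$. Summing over blocks gives

$$\min_{\mathbf x}Z_f(\mathbf x)\le1+\frac{\tau}{N'}+\frac{128(\Delta+1)}K.\tag{5.3}$$

(e) *Conclusion.* For large $K$, the right side of (5.3) is at most $3$. By (5.2), a $(1+\varepsilon_0)$-approximate solution gives a vertex cover of size at most

$$\tau+N'\big(3\varepsilon_0+128(\Delta+1)/K\big).$$

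Since $N'\le3(\Delta+1)\tau$, suitable constants $K$ and $\varepsilon_0$ make this at most $(1+\eta)\tau$. By (5.1), both the construction and an algorithm with the stated running time would take time $2^{o(N)}$. This contradicts Gap-ETH. □

## 6 Conclusions

For the Fréchet class with finitely supported marginals, passing from $k$-sums to all monotone symmetric norms raises the price of correlations from a constant to $(1+o(1))\ln n/\ln\ln n$. The robust problem over matroid bases can still be approximated to any fixed accuracy. Under Gap-ETH, the time needed for a sufficiently small fixed error is $n^{\Theta(\log\log n)}$. Both bounds come from the same structure: the adversary can exploit about $\log n$ scales of cost and $\log\log n$ scales of probability.

We have not optimized the dependence of the exponent on $\varepsilon$, which is large. For paths, the upper and lower bounds on the exponent differ by a factor of $\log\log n$. It also remains open whether some constant factor can be achieved in polynomial time for matroid bases.
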